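# A Square-Root Threshold for Strong Stationarity in Random Optimization Problems with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye proved that a local minimizer of a smooth problem with complementarity constraints is strongly stationary if two complementary pieces are calm and a partial linear independence condition holds. We determine how much of this independence can be given up when the data are random. Consider $q$ biactive pairs coupled by $d$ equations, and let the first derivatives of the objective and of the equations at the reference point be independent standard Gaussians. Ye's independence condition then fails for every $d\ge1$. Given that the point is a local minimizer, it is strongly stationary with probability
$$\exp\Big(-\Big(\frac1\pi-\frac14\Big)\frac{d^2}{q}\Big)+\Phi\Big(\frac{d-q}{\sqrt{q/2}}\Big)+o(1)$$
as $q\to\infty$, uniformly in $d$, where $\Phi$ is the standard normal distribution function. For arbitrary sign-symmetric derivatives in general position, we find the exact worst-case probability. It is at least $(2/3)^d$ and tends to this value as $q\to\infty$ with $d$ fixed. We apply the Gaussian result to a bilevel program with a strongly convex quadratic lower level.

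**Key words.** complementarity constraints, strong stationarity, proximal normal cones, random cones, threshold phenomena, bilevel programming

**AMS subject classifications.** 90C33, 90C46, 60D05, 52A22

## 1. Introduction

This paper concerns the existence of multipliers for the problem
$$
\begin{array}{lll}
\text{(P)}\qquad&\min& f(y,u)\\
&\text{s.t.}& L(y,u)=0,\quad y\ge0,\quad u\ge0,\quad \langle y,u\rangle=0,
\end{array}
$$
where $f:R^{2q}\to R$ and $L:R^{2q}\to R^d$ are continuously differentiable and $L(0)=0$. At the origin all $q$ pairs $(y_i,u_i)$ are *biactive*, meaning that both members vanish. The origin is *strongly stationary* if
$$\nabla f(0)+\nabla L(0)^\top\xi\ge0\quad\text{for some }\xi\in R^d.\tag{1.1}$$
This is the proximal coderivative condition of Ye [20, Theorem 3.2], written for (P). A single linear program tests it, although the feasible region has $2^q$ pieces.

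Ye showed that (1.1) is necessary for local optimality when two complementary pieces are calm and the biactive components of every singular multiplier vanish. The second assumption is now called the partial linear independence constraint qualification. In (P) these components fill the range of $\nabla L(0)^\top$, so each independent equation makes the assumption fail by one more dimension. In the worst case no failure can be tolerated. The example $f=-y$, $L=y-u$ of [20] has $q=d=1$, and its only feasible point violates (1.1).

Such an example does not tell us whether failure is typical. Let the entries of $\nabla f(0)$ and $\nabla L(0)$ be independent standard Gaussians, and put
$$\Pi(q,d):=\mathbb P\big(0\text{ is strongly stationary}\ \big|\ 0\text{ is a local minimizer of (P)}\big).$$
Our main result is that, as $q\to\infty$ and uniformly in $d\ge0$,
$$\Pi(q,d)=e^{-\kappa d^2/q}+\Phi\Big(\frac{d-q}{\sqrt{q/2}}\Big)+o(1),\qquad \kappa:=\frac1\pi-\frac14 .\tag{1.2}$$
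In this model, therefore, the conclusion of Ye's theorem survives the loss of $o(\sqrt q)$ dimensions with probability tending to one, and the order $\sqrt q$ cannot be improved. When $d$ and $q-d$ are both large compared with $\sqrt q$, the probability tends to zero. Multipliers return when $d$ passes $q$, where the system (1.1) becomes solvable without any conditioning.

We also treat all distributions in general position that are invariant under sign changes of the columns of the Jacobian of $(f,L)$. The smallest possible conditional probability in this class is exactly
$$\sum_{i\le d}\binom{2q}{i}\Big/\sum_{i\le d}3^i\binom qi .\tag{1.3}$$
For $d=1$ this equals $(2q+1)/(3q+1)$. Thus sign symmetry alone does not give a probability tending to one, even with a single equation.

Sufficient conditions for strong stationarity have been studied by Pang and Fukushima [14], Scheel and Scholtes [15], and Flegel and Kanzow [5]. Substitutes that hold under weaker assumptions are developed in [2, 8, 18], and [9] samples the pieces at random in an algorithm. In all of this work the problem data are fixed. The closest result on typical problems is the theorem of Scholtes and Stöhr [17] that linear independence is generic. Their perturbations change the constraint values and remove the degeneracy. Here the degeneracy is prescribed and only the derivatives are random.

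On the probabilistic side, Wendel's formula [19] gives the unconditional probability of (1.1). The associated convex random cones were introduced by Cover and Efron [3] and are studied further in [6, 10]. Sign-invariant models are classical in linear programming; see [12]. Local optimality, however, asks a random subspace to miss a nonconvex cone. Gordon's escape theorem [7] applies to such cones when the codimension exceeds the squared Gaussian width, which here is of order $q$. At $d\asymp\sqrt q$ both probabilities defining $\Pi$ are exponentially small, and we need their ratio to within a factor $1+o(1)$. To our knowledge, neither (1.2) nor (1.3) has appeared before.

The scale $\sqrt q$ has a simple explanation. If (1.1) fails, then dropping complementarity produces a descent direction with at most $d+1$ positive coordinates. Local optimality requires two of these coordinates to form a pair, which is a birthday coincidence. To make this precise we impose the complementarity constraints one at a time. We show that random low-dimensional sections of a certain nonconvex cone are nearly circular, even after conditioning on the rare event of optimality. The constant $\kappa=(1-\pi/4)/\pi$ is then the area between a unit square and its inscribed quarter disc, divided by the area of the unit disc.

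Section 2 translates the problem into geometry and proves the estimates on random cones. Section 3 proves (1.2) and (1.3) and gives the application to bilevel programming.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants. A Gaussian vector or matrix has independent standard normal entries. Vectors in $R^{d+1}$ are in *general position* if any $d+1$ or fewer are linearly independent. Gaussian vectors have this property almost surely, and we ignore null events.

**Definition 2.1.** *A paired family is a finite family of vectors $g_j$ together with some disjoint pairs of indices. An index set is admissible if it contains no pair. It is positively dependent if a nontrivial nonnegative combination of its vectors vanishes. The family is piecewise acyclic if no admissible set is positively dependent. Its cone is*
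$$K:=\bigcup_{J\text{ admissible}}\operatorname{cone}\{g_j:j\in J\}.$$

We use the following standard facts.

**(F1)** Given $n$ vectors in general position in $R^{d+1}$, exactly $2\sum_{i\le d}\binom{n-1}{i}$ choices of their signs give a family that is not positively dependent (Schläfli's count; see [3, 19]).

**(F2)** For an $r\times s$ Gaussian matrix $G$ and $t\ge0$, we have $\mathbb P(\|G\|>\sqrt r+\sqrt s+t)\le e^{-t^2/2}$. If $s\le r$, the least singular value is below $\sqrt r-\sqrt s-t$ with probability at most $e^{-t^2/2}$ [4, Theorem II.13]. In particular, a Gaussian matrix with at most $d$ rows and at most $d+1$ columns has norm at most $6\sqrt d$, except with probability $e^{-6d}$.

**(F3)** If a set has standard Gaussian measure at least $\Phi(s)$, its open $h$-neighborhood has measure at least $\Phi(s+h)$ [11].

We also use Chernoff's bounds. In particular, a binomial variable with mean $M$ is at most $M/2$ with probability at most $e^{-M/8}$. For $\eta\le1/2$ we have $\sum_{i\le\eta d}\binom di\le e^{H(\eta)d}$, where $H(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$. For $a<1$, the unit ball and the unit sphere of $R^s$ have $a$-nets of size at most $(3/a)^s$.

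Write $z=(y,u)$. We associate with (P) the vectors
$$g_0:=(1,0,\dots,0),\qquad g_j:=\big(\partial_jf(0),\partial_jL(0)\big)\in R^{d+1},\quad 1\le j\le2q,\tag{2.1}$$
and the pairs $\{i,q+i\}$, $1\le i\le q$. The index $0$ is unpaired.

**Proposition 2.2.** *Suppose the vectors (2.1) are in general position. The origin is a local minimizer of* (P) *if and only if they form a piecewise acyclic family. It is strongly stationary if and only if the full index set is not positively dependent.*

*Proof.* By general position, a positive dependence involves a spanning set. Hence a positively dependent set generates $R^{d+1}$ as a cone, and each of its supersets has a dependence with all coefficients positive.

If the full index set is positively dependent, no nonzero vector has nonnegative inner product with every $g_j$. Since (1.1) says that $(1,\xi)$ is such a vector, (1.1) fails. Otherwise Gordan's theorem gives a vector having positive inner product with every $g_j$, and it can be scaled to the form $(1,\xi)$.

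Suppose the origin is not a local minimizer. Normalizing a sequence of better feasible points and passing to a limit gives a unit vector $z\ge0$ with admissible support, $\nabla L(0)z=0$, and $\langle\nabla f(0),z\rangle\le0$. The support of $z$ together with $0$ is then admissible and positively dependent.

Conversely, let an admissible set $J$ be positively dependent. We may assume that $0\in J$ and that all coefficients are positive. We obtain $z$, positive exactly on $J\setminus\{0\}$, with $\nabla L(0)z=0$ and $\langle\nabla f(0),z\rangle<0$. The corresponding columns of $\nabla L(0)$ span $R^d$. The implicit function theorem, applied in these coordinates, gives a feasible arc with tangent $z$, and $f$ decreases along it. □

For $n\ge2k+1$, take $n$ independent Gaussian vectors in $R^{d+1}$ with $k$ pairs. Let $\mathcal B$ be the event that they are piecewise acyclic, and put $p_k(n,d):=\mathbb P(\mathcal B)$. Set $p_k(n,d):=0$ for $d<0$. The probability $p_k(n,d)$ is nondecreasing in $k$, and (F1) gives
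$$p_0(n,d)=2^{1-n}\sum_{i\le d}\binom{n-1}{i}\ \ge\ 2^{1-n}\binom nd .\tag{2.2}$$
By rotation invariance, the fixed vector $g_0$ in (2.1) may be replaced by an independent Gaussian vector. Thus
$$\Pi(q,d)=\frac{p_0(2q+1,d)}{p_q(2q+1,d)}.\tag{2.3}$$

For a closed cone $K\subseteq R^{d+1}$ and new independent Gaussian vectors $a_1,a_2,a_3$, define
$$
\begin{aligned}
\Delta(K)&:=\mathbb P\big(a_1,a_2\notin K,\ \operatorname{cone}\{a_1,a_2\}\cap K\ne\{0\}\big),\\
h_j(K)&:=\mathbb P\big(\operatorname{span}\{a_1,\dots,a_j\}\cap K=\{0\}\big),\qquad j=2,3.
\end{aligned}
$$

**Proposition 2.3.** *Let $d\ge1$, and let $K$ be the cone of the Gaussian family above. Then*
$$p_{k+1}(n+2,d)-p_k(n+2,d)=\mathbb E[1_{\mathcal B}\Delta(K)],\qquad p_k(n,d-j)=\mathbb E[1_{\mathcal B}h_j(K)].$$

*Proof.* Append $-a_1,-a_2$ to the family. If they are paired, the new family is piecewise acyclic exactly when $\mathcal B$ holds and $a_1,a_2\notin K$. If they are unpaired, the condition is that $\mathcal B$ holds and $\operatorname{cone}\{a_1,a_2\}\cap K=\{0\}$. Subtraction gives the first identity.

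For $j\le d$, project the family onto $\{a_1,\dots,a_j\}^\perp$. The result is a Gaussian family in dimension $d+1-j$. It is piecewise acyclic exactly when $\mathcal B$ holds and the kernel of the projection meets $K$ only at zero. For $j>d$, both sides of the second identity vanish. □

Call a closed cone $K$ *$\Lambda$-flat* if
$$K=\{te+\theta:\ \theta\in e^\perp,\ t\ge m(\theta)\}$$
for some unit vector $e$ and some $\Lambda$-Lipschitz function $m$. No convexity is assumed. The next proposition uses the idea of Milman's proof of Dvoretzky's theorem [13]: a Lipschitz function is nearly constant on a random sphere of low dimension.

**Proposition 2.4.** *If $d\ge1$ and $K\subseteq R^{d+1}$ is $\Lambda$-flat, then*
$$|\Delta(K)-\kappa h_2(K)|\le C\big(h_3(K)+\Lambda\sqrt{h_2(K)}+\Lambda^2\big).$$

*Proof.* Write $a_i=t_ie+\theta_i$. For $s$ in the unit sphere $S^2\subset R^3$, put $\theta(s):=\sum s_i\theta_i$ and $F(s):=m(\theta(s))$. Then $\sum s_ia_i\in K$ if and only if $\langle s,t\rangle\ge F(s)$. On the equator we write $F(\varphi)$ for $F(\cos\varphi,\sin\varphi,0)$.

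For fixed orthonormal $s,s'$, the derivative of $F$ at $s$ in direction $s'$ is almost surely $\langle\nabla m(\theta(s)),\theta(s')\rangle$. The vectors $\theta(s)$ and $\theta(s')$ are independent, so this derivative has fourth moment at most $3\Lambda^4$. Morrey's inequality $\max F-\min F\le C\|\nabla F\|_{L^4(S^2)}$ therefore gives $\mathbb E(\max F-\min F)^2\le C\Lambda^2$.

Let $F^*(\varphi)$ be the supremum of the averages of $|F'|$ over equatorial arcs with endpoint $\varphi$. The Hardy–Littlewood inequality gives $\int (F^*)^2\le C\int|F'|^2$. The law of $F^*(\varphi)$ does not depend on $\varphi$, so $\mathbb EF^*(\varphi)^2\le C\Lambda^2$. Consequently
$$\omega:=\max F-\min F+F^*(0)+F^*(\pi/2)\quad\text{satisfies}\quad\mathbb E\omega^2\le C\Lambda^2 .$$

Now condition on $\theta_1,\theta_2,\theta_3$, and denote the conditional probabilities by $\Delta',h_2',h_3'$. Put $M:=F(0)$ and $r:=\min\{\max\{M,0\},1\}$. The event defining $h_j'$ contains $\{|(t_1,\dots,t_j)|<M-\omega\}$ and is contained in $\{|(t_1,\dots,t_j)|<M+\omega\}$. Treating $\omega\ge r/2$ and $\omega<r/2$ separately, we get
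$$r^j\le C(h_j'+\omega^2),\qquad j=2,3.\tag{2.4}$$
We claim that
$$h_2'=\frac{r^2}2+O(r^3+r\omega+\omega^2),\qquad \Delta'=\frac{\kappa r^2}2+O(r^3+r\omega+\omega^2).\tag{2.5}$$
Both statements are trivial unless $M<1$ and $\omega<1$, which we assume. The first follows from the two inclusions just noted.

For the second, $\Delta'$ is the Gaussian measure of the set $X$ of points $(t_1,t_2)$ such that
$$t_1<F(0),\quad t_2<F(\pi/2),\quad t_1\cos\varphi+t_2\sin\varphi\ge F(\varphi)\ \text{ for some }\varphi\in(0,\pi/2).$$
At such a point, $t_2\sin\varphi>F(\varphi)-F(0)\cos\varphi\ge F(0)(1-\cos\varphi)-\omega\varphi$. This and the symmetric inequality yield
$$t_2>F(0)\tan\frac\varphi2-2\omega,\qquad t_1>F(\pi/2)\tan\frac{\pi/2-\varphi}2-2\omega .\tag{2.6}$$
One of the two tangents, say $T$, is less than $1/2$. Hence $M+\omega>(M-\omega)T-2\omega$, which forces $M>-7\omega$. So if $M\le-7\omega$, then $X$ is empty, $r=0$, and the claim holds.

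Otherwise $|F-r|\le8\omega$ everywhere, and (2.6) gives
$$(0,r-8\omega)^2\setminus\{|t|<r+8\omega\}\ \subseteq\ X\ \subseteq\ [-10\omega,r+8\omega]^2\setminus\{|t|<r-8\omega\}.$$
Thus $X$ has area $(1-\pi/4)r^2+O(r\omega+\omega^2)$. The Gaussian density on $X$ is $(2\pi)^{-1}(1+O(r^2+\omega^2))$. This proves (2.5).

It follows that $|\Delta'-\kappa h_2'|\le C(r^3+r\omega+\omega^2)$. Take expectations and use (2.4) and the Cauchy–Schwarz inequality. □

To apply Proposition 2.4 for large $d$, we need $\Lambda$ to be much smaller than $d/n$. The gain comes from the next proposition. It says that a Gaussian simplicial cone, weighted by its solid angle, has a very thin dual cone. The weighting is suggested by the lowest-vertex representation of the typical cell of a hyperplane tessellation; see [16, Chapter 10].

For a $d\times(d+1)$ matrix $G$ of rank $d$, let $\sigma(G)$ be the Gaussian measure, within the row space, of the cone generated by the rows. Let $V_\eta(G)$ be the set of unit vectors $v$ in the row space for which $Gv$ has at most $\eta d$ negative entries.

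**Proposition 2.5.** *For Gaussian $G$ we have $\mathbb E\sigma(G)=2^{-d}$. Give $G$ instead the law with density $2^d\sigma$ relative to the Gaussian law. For every $b\in(0,1/10)$ there are $\eta,c>0$ such that, for all large $d$ and with probability at least $1-e^{-cd}$, the set $V_\eta(G)$ contains a $b$-net of itself of size at most $\exp(Cb\log(1/b)\,d)$.*

*Proof.* Start with Gaussian $G$ and an independent Gaussian vector $\theta\in R^{d+1}$. Write the projection of $\theta$ onto the row space as $G^\top\mu$. Changing the sign of row $i$ preserves the joint law and changes only the sign of $\mu_i$. Hence $\mathbb E\sigma=\mathbb P(\mu>0)=2^{-d}$, and the weighted law is obtained by conditioning on $\mu>0$. This conditioning does not change the probability of any event invariant under row sign changes.

Put $A:=576/b^4$ and $\nu:=\mu/|\mu|$. If $\eta$ is small enough in terms of $b$, each of the following invariant events fails with probability exponentially small in $d$:

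(i) $\|G\|\le6\sqrt d$ and $|\theta|\le6\sqrt d$.

(ii) The span $U$ of the kernel and of the right singular vectors with singular value below $b\sqrt d/4$ has dimension at most $2bd$.

(iii) $|\mu|\ge A$.

(iv) At most $bd$ indices have $|\nu_i|<b/(2\sqrt d)$, and $\sum_{i\in T}\nu_i^2\le A^{-2}$ whenever $|T|\le\eta d$.

Indeed, (i) follows from (F2). For (ii), apply (F2) with $t=b\sqrt d/4$ to the first $\lfloor(1-b)d\rfloor$ columns, and use the min–max principle.

For (iii), note that given $G$, the vector $\mu$ is centered normal with covariance $(GG^\top)^{-1}$. By rotation invariance, $|\mu|^2$ has the law of $|Z|^2/\chi^2_2$. Here $Z\in R^d$ is Gaussian, and the independent variable $\chi_2^2$ is the squared distance from one row of $G$ to the span of the others. So $\mathbb P(|\mu|<A)=(1+A^{-2})^{-d/2}$.

For (iv), write $\nu$ in law as $Z/|Z|$, where $\sqrt d/2\le|Z|\le2\sqrt d$ except with exponentially small probability. The first assertion follows from $\mathbb P(|Z_i|<b)\le0.8b$ and Chernoff's bound. For the second, (F2) and a union bound show that the norm of $Z$ on some such $T$ exceeds $\sqrt d/(2A)$ with probability at most $\exp\big(H(\eta)d-(\frac1{2A}-\sqrt\eta)^2d/2\big)$.

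Assume now (i)–(iv) and $\mu>0$. Let $v\in V_\eta(G)$ and $s:=Gv$. Then $\langle\nu,s\rangle=\langle\theta,v\rangle/|\mu|\le6\sqrt d/A$, and so
$$\sum_i\nu_i|s_i|=\langle\nu,s\rangle+2\sum_{s_i<0}\nu_i|s_i|\le18\sqrt d/A .$$
By the choice of $A$, at most $bd$ indices satisfy both $\nu_i\ge b/(2\sqrt d)$ and $|s_i|>b^2/16$. Hence $s=s'+s''$, where $s'$ has at most $2bd$ nonzero entries and $|s''|\le b^2\sqrt d/16$.

Let $G^-$ be the pseudoinverse of $G$ with the singular directions in $U$ discarded. Then $G^-G$ is the projection onto $U^\perp$, and $\|G^-\|\le4/(b\sqrt d)$. So $v$ lies within $b/4$ of $U+G^-s'$.

Thus $V_\eta(G)$ lies within $b/4$ of a union of at most $e^{H(2b)d}$ subspaces, each of dimension at most $4bd$. Take $b/4$-nets of their unit balls. The balls of radius $b/2$ about the net points cover $V_\eta(G)$. Choosing a point of $V_\eta(G)$ in each ball that meets it gives the required net. □

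We can now prove the main geometric estimate. Its exceptional probability is measured against the exponentially small number $p_0(n,d)$, so the estimate survives conditioning on $\mathcal B$.

**Proposition 2.6.** *For every $\varepsilon\in(0,1/4)$ there is $\delta>0$ with the following property. Let $n\ge2k+1$ and $1\le d\le\delta n$. Outside an event of probability at most $\varepsilon p_0(n,d)/n$, the event $\mathcal B$ implies that $K$ is $\Lambda$-flat with*
$$\Lambda^2=\varepsilon\Big(\frac{d^2}{n^2}+\frac1n\Big).$$

*Proof.* Throughout, $d/n$ is as small as needed in terms of $\varepsilon$. In particular $n$ is large. Put
$$W:=2^{1-n}\binom nd\le p_0(n,d),\qquad \rho:=800\,\frac dn\log\frac nd .$$
A *vertex* is a unit vector orthogonal to $d$ of the $g_j$. A vector $x$ *violates* the index $j$ if $\langle g_j,x\rangle<0$.

For an admissible set $I$ of size $d$, let $I'$ be the set of partners of its elements, and let $O_I$ be the complement of $I\cup I'$. Fix an admissible set $T_I\subseteq O_I$ with $|T_I|\ge(n-2d)/2$. Let $G_I$ be the matrix with rows $g_i$, $i\in I$, and put $\sigma_I:=\sigma(G_I)$.

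Call $(I,x)$ a *candidate* if $|x|=1$, $G_Ix=0$, and $\langle g_j,x\rangle>0$ for all $j\in O_I$. The vector $x$ of a candidate can violate only indices in $I'$, hence at most $d$ indices.

Let $\mathbb P_I$ be the law obtained by choosing one of the two unit vectors $x\in\ker G_I$ at random and conditioning on $(I,x)$ being a candidate. Under $\mathbb P_I$ the matrix $G_I$ is Gaussian. Given $(G_I,x)$, the other vectors are independent. They are Gaussian for $j\in I'$, and Gaussian conditioned on $\langle g_j,x\rangle>0$ for $j\in O_I$. For any nonnegative function $Y$ of a candidate and the data,
$$\mathbb E\sum_{\text{candidates}}Y=\sum_I2^{1-|O_I|}\,\mathbb E_IY\le W\max_I2^{d+|I'|}\,\mathbb E_IY .\tag{2.7}$$

*Step 1: a rough bound on angles.* Work under $\mathbb P_I$. Fix a set $J$ of $d$ indices, and condition on $x$ and on the vectors indexed by $I\cup J$. Let $x'$ be a vertex determined by $J$ with $\angle(x,x')\ge\rho$. The set $T_I\setminus J$ has at least $n/3$ elements. Each is violated by $x'$, independently, with probability $\angle(x,x')/\pi$. The probability of at most $d$ violations is therefore at most $e^{-n\rho/(24\pi)}\le(d/n)^{10d}$.

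There are at most $2(en/d)^d$ vertices. By (2.7), outside an event of probability $W(d/n)^{8d}\le Wn^{-8}$, the following holds:

(A) *For every candidate $(I,x)$, every vertex that violates at most $d$ indices of $T_I$ makes an angle less than $\rho$ with $x$.*

In particular, any two candidate vectors make an angle less than $\rho$.

*Step 2: the shape of $K$.* Assume $\mathcal B$ and (A). We use an exchange argument of the kind familiar from the colorful Carathéodory theorem [1]. Let $\Sigma$ be the union of the subspaces spanned by at most $d-1$ of the $g_j$.

By Carathéodory's theorem, a point $v\in\partial K\setminus\Sigma$ lies in the relative interior of $\operatorname{cone}\{g_i:i\in I\}$ for an admissible $I$ of size $d$. For each $j\in O_I$ the set $I\cup\{j\}$ is admissible. So $K$ contains a half-ball about $v$ on the side where $g_j$ lies. Since $v$ is not interior, all these $g_j$ lie on the same side. Hence $(I,x)$ is a candidate, where $x$ is the inward normal of the half-ball.

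Let $w$ have positive inner product with every candidate vector. A ray that starts in $K$, has direction $w$, and avoids $\Sigma$ cannot leave $K$, because at a boundary point it enters the half-ball just described. The starting points of such rays are dense in $K$, since $K$ is a union of full-dimensional convex cones and $\Sigma+Rw$ is a null set. Therefore $K+w\subseteq K$.

If $j$ is unpaired, then $\mathcal B$ gives $-g_j\notin K$. So $K\ne R^{d+1}$, and by the previous paragraph a candidate exists. Let $e$ be any candidate vector, and let $\alpha<\rho$ be its largest angle with a candidate vector. Then $K$ is invariant under adding $te+\theta$ whenever $\theta\perp e$ and $t>|\theta|\tan\alpha$. Since $K$ is closed, nonempty, and not the whole space,
$$K\text{ is }(\tan\alpha)\text{-flat}.\tag{2.8}$$

In particular, the projections onto $e^\perp$ of the cones $\operatorname{cone}\{g_i:i\in I\}$, taken over all candidates, cover almost all of $e^\perp$. The projection from $x^\perp$ to $e^\perp$ has all its singular values in $[\cos\rho,1]$. By a change of variables, it multiplies the Gaussian measure of a cone by at most $(\cos\rho)^{-d}$. Thus
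$$\sum_{\text{candidates}}\sigma_I\ge(\cos\rho)^d.\tag{2.9}$$

If $d\le n^{1/3}$, then $\tan^2\rho\le\varepsilon/n$, and (2.8) finishes the proof. From now on $d>n^{1/3}$.

*Step 3: candidates violate few indices.* Fix $\eta>0$. Under $\mathbb P_I$, the matrix with rows $g_j$, $j\in I'$, has norm at most $6\sqrt d$, except with probability $e^{-6d}$. Also, at most $\eta d/2$ indices $j\in I'$ satisfy $|\langle g_j,x\rangle|\le\sqrt\rho$, except with probability $2^d\rho^{\eta d/4}$. By (2.7), both statements hold for all candidates outside an event of probability $We^{-d}$.

Assume also $\mathcal B$ and (A). The set $I'\cup T_I$ is admissible, so by Gordan's theorem its inequalities $\langle g_j,\cdot\rangle\ge0$ define a nonzero cone. This cone is pointed. An extreme ray gives a vertex $x'$, and $|x-x'|<\rho$ by (A). If $j\in I'$ and $\langle g_j,x\rangle<-\sqrt\rho$, then $|\langle g_j,x-x'\rangle|>\sqrt\rho$. The norm bound allows at most $36\rho d\le\eta d/2$ such indices. Hence:

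(B) *Every candidate vector violates at most $\eta d$ indices.*

*Step 4: most candidates cannot be moved.* Call a candidate $(I,x)$ *loose* if some unit vector $x'$ with $\varepsilon d/n\le\angle(x,x')<\pi/2$ violates at most $\eta_0d$ indices of $I\cup O_I$. Let $\mathbb Q_I$ have density $2^d\sigma_I$ relative to $\mathbb P_I$. We claim that there are $\eta_0,c>0$, depending only on $\varepsilon$, such that
$$\mathbb Q_I(\text{loose})\le e^{-cd}.\tag{2.10}$$

Choose $b$ so small that $36b^2\le\varepsilon/400$ and the bound on the net size in Proposition 2.5 is at most $e^{\varepsilon d/1600}$. Let $\eta_1$ be the value of $\eta$ given there, and choose $\eta_0<\min\{\eta_1,\varepsilon/400\}$. Condition on $(G_I,x)$, and assume that $V:=V_{\eta_1}(G_I)$ has such a net.

For $j\in O_I$ write $g_j=t_jx+\theta_j$. Here $t_j$ is half-normal, and $\theta_j$ is an independent Gaussian vector in $x^\perp$. The number of $j$ with $t_j\le\varepsilon d/n$ is binomial with mean at least $0.7\varepsilon d$. Except with probability exponentially small in $d$, we can select $N:=\lceil\varepsilon d/2\rceil$ such indices, using only the $t_j$.

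Fix a net point $v_0$. Since $\Phi(-2)>1/50$, at least $N/100$ selected indices satisfy $\langle\theta_j,v_0\rangle<-2$, except with probability $e^{-N/400}$. This holds for all net points except with probability $e^{-\varepsilon d/1600}$. We may also assume that the matrix of the selected $\theta_j$ has norm at most $6\sqrt d$. Then $|v-v_0|\le b$ implies $|\langle\theta_j,v-v_0\rangle|\le1$ for all but $36b^2d$ selected indices. So for every $v\in V$, at least $\varepsilon d/400$ selected indices satisfy $\langle\theta_j,v\rangle<-1$.

Suppose that $x'=x\cos\alpha+v\sin\alpha$ witnesses looseness, where $v\perp x$ and $|v|=1$. Then $v\in V$. Each of the indices just found satisfies
$$\langle g_j,x'\rangle<(t_j-\tan\alpha)\cos\alpha\le0 .$$
This gives more than $\eta_0d$ violations, a contradiction. Hence (2.10) holds.

*Step 5: conclusion.* Take $\eta\le\eta_0$ with $H(\eta)\le c/2$, and use this $\eta$ in Step 3. Let $Y:=\sigma_I$ if $(I,x)$ is loose and $x$ violates at most $\eta d$ indices, and let $Y:=0$ otherwise. Under $\mathbb P_I$, the signs of $\langle g_j,x\rangle$ for $j\in I'$ are fair coins, independent of $\sigma_I$ and looseness jointly. Therefore
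$$\mathbb E_IY\le2^{-d}e^{-cd}\cdot2^{-|I'|}e^{H(\eta)d}.$$
By (2.7), $\mathbb E\sum Y\le We^{-cd/2}$. By Markov's inequality, $\sum Y\le e^{-cd/4}<(\cos\rho)^d$ outside an event of probability $We^{-cd/4}$.

Suppose $\mathcal B$ holds and none of the exceptional events occurs. By (B) and (2.9), some candidate $(I,e)$ is not loose. By (A) and (B), every candidate vector then makes an angle less than $\varepsilon d/n$ with $e$. Now (2.8) gives the assertion, since $\tan^2(\varepsilon d/n)\le\varepsilon d^2/n^2$. The exceptional events have total probability at most $W(n^{-8}+e^{-d}+e^{-cd/4})\le\varepsilon W/n$. □

## 3. Strong stationarity of random local minimizers

We first treat $d=o(q)$. The next proposition measures the effect of keeping $\ell$ of the complementarity constraints and relaxing the others.

**Proposition 3.1.** *Let $q\to\infty$, $d=o(q)$, and $0\le\ell\le q$. If $\ell d^2/q^2\to\tau\in[0,\infty)$, then*
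$$\frac{p_\ell(2q+1,d)}{p_0(2q+1,d)}\to e^{\kappa\tau}.$$

*Proof.* For every $\varepsilon>0$, whenever $n\ge2k+1$, $d'\ge0$, and $d'/n$ is small enough, we have
$$
\begin{aligned}
&\big|p_{k+1}(n+2,d')-p_k(n+2,d')-\kappa\,p_k(n,d'-2)\big|\\
&\qquad\le\varepsilon\,p_k(n,d'-2)+C\,p_k(n,d'-3)+\varepsilon\Big(\frac{d'^2}{n^2}+\frac1n\Big)p_k(n,d').
\end{aligned}\tag{3.1}
$$
For $d'=0$ the left side vanishes, since an unpaired index forces all the scalars $g_j$ to have the same sign. For $d'\ge1$, combine Propositions 2.3 and 2.4 with the inequality $C\Lambda\sqrt{h_2}\le\varepsilon h_2+C^2\Lambda^2/\varepsilon$. Then apply Proposition 2.6 with a sufficiently small parameter. On its exceptional event use $|\Delta-\kappa h_2|\le1$ and $p_0\le p_k$.

By (2.2), for $i\in\{0,2,3\}$ and uniformly in $0\le d'\le d$ and $q\le n\le2q$,
$$\frac{p_0(n,d'-i)}{p_0(n+2,d')}=(4+o(1))\,\frac{d'(d'-1)\cdots(d'-i+1)}{n^i},\tag{3.2}$$
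where the empty product is $1$.

For $0\le j\le q/2$, $0\le k\le\ell-j$, and $0\le d'\le d$, put
$$R_j(k,d'):=\frac{p_k(2q+1-2j,d')}{p_0(2q+1-2j,d')}.$$
Then $R_j(0,d')=1$ and $1\le R_j\le4^q$. Divide (3.1) by $p_0(n+2,d')$, where $n+2=2q+1-2j$, and sum over $k$. With $\lambda:=C(d^2/q^2+1/q)$, we obtain for $j+1\le q/2$
$$R_j(k,d')\le1+\lambda\sum_{k'<k}\ \max_{d''\le d}R_{j+1}(k',d'').$$
The numbers $\ell\lambda$ are bounded by some $A$. Iterating $J:=\lfloor q/4\rfloor$ times shows that, for $j\le q/4$ and large $q$,
$$R_j(k,d')\le e^A+4^qA^J/J!\le e^A+1 .\tag{3.3}$$

By (3.2) and (3.3), for fixed $j$ the normalized right sides of (3.1) sum to $O(\varepsilon)+o(1)$, and $\varepsilon$ is arbitrary. If $\tau=0$, the main terms also sum to $o(1)$, so $R_0(\ell,d)\to1$.

If $\tau>0$, then $d,\ell\to\infty$. For each fixed $j$, uniformly in $k\le\ell-j$,
$$R_j(k,d-2j)=1+\frac{\kappa d^2}{q^2}\sum_{k'<k}R_{j+1}(k',d-2j-2)+o(1).$$
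Iterating a fixed number $r$ of times gives
$$R_0(\ell,d)=\sum_{i<r}\frac{(\kappa\tau)^i}{i!}+O\Big(\frac{(\kappa\tau)^r}{r!}\Big)+o(1).$$
By (3.3), the implied constant does not depend on $r$. Let $q\to\infty$ and then $r\to\infty$. □

When $d$ is proportional to $q$, conditioning on optimality adds only an exponentially small amount to the probability of (1.1).

**Proposition 3.2.** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for all large $q$ and $\gamma q\le d\le3q/2$,*
$$0\le\Pi(q,d)-p_0(2q+1,d)\le2e^{-c_\gamma q}.$$

*Proof.* Put $n:=2q+1$, and let $G$ be the $(d+1)\times n$ Gaussian matrix with columns $g_j$. Let $\mathcal S$ be the event that the full index set is not positively dependent. Define
$$M(G):=\min\{|Gz|:\ z\ge0,\ |z|=1,\ z\text{ has admissible support}\}.$$
This function is $1$-Lipschitz in the entries of $G$, and $\mathcal B=\{M>0\}$. We show that $M\ge c\sqrt n$ on at least half of $\mathcal S$, for some $c>0$ depending on $\gamma$.

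On $\mathcal S$, choose uniformly an extreme ray of the cone $\{x:G^\top x\ge0\}$. Let $x$ be its unit vector, and let $I$ consist of the $d$ indices with $\langle g_j,x\rangle=0$. The event $\mathcal S$ is invariant under permutations of the columns, so given $\mathcal S$, the set $I$ is a uniform $d$-subset. The number of pairs in $I$ has mean $qd(d-1)/(n(n-1))$ and variance $o(q^2)$. With $\beta:=\gamma^2/10$, it is therefore at least $\beta n$ with conditional probability tending to one.

For a small constant $a>0$ depending on $\gamma$, each of the following fails with unconditional probability at most $4^{-n}$:

(i) $\|G\|\le5\sqrt n$.

(ii) For every vertex $x'$, at most $\beta n/4$ indices satisfy $0<|\langle g_j,x'\rangle|<a$.

(iii) If (i) holds, then $|Gz|\ge a\sqrt n\,|z|$ for every $z$ with at most $d-\beta n/2$ nonzero entries.

Statement (i) follows from (F2). A union bound shows that (ii) fails with probability at most $2\cdot4^na^{\beta n/4}$. For (iii), take an $a$-net of the unit sphere on each possible support. A failure gives a net point $z_0$ with $|Gz_0|\le6a\sqrt n$. For fixed $z_0$ this has probability at most $(A_\gamma a)^{d+1}$, where $A_\gamma\ge1$ depends only on $\gamma$. The total is at most $(6A_\gamma)^na^{\beta n/2}$.

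Since $\mathbb P(\mathcal S)\ge2^{1-n}$, all these properties hold on at least half of $\mathcal S$. Assume them, and suppose that a unit vector $z\ge0$ with admissible support has $|Gz|\le c\sqrt n$. Put $O:=\{j:\langle g_j,x\rangle\ge a\}$. Then
$$\sum_{j\in O}z_j\le\langle Gz,x\rangle/a\le c\sqrt n/a .$$
So at most $\beta n/4$ coordinates in $O$ exceed $4c/(a\beta\sqrt n)$. Let $z''$ consist of the other coordinates in $O$. Then $|z''|^2\le4c^2/(a^2\beta)$.

The vector $z-z''$ has at most $d-\beta n$ nonzero entries in $I$, because $z$ omits a member of each pair. It has at most $\beta n/2$ nonzero entries elsewhere. By (i) and (iii),
$$|Gz|\ge\sqrt n\,\big(a-(a+5)|z''|\big)>c\sqrt n$$
if $c$ is small enough. This contradiction proves the claim about $M$.

Write $\mathbb P(\mathcal S)/2=\Phi(s)$ and $h:=c\sqrt n/2$. By (F3), $\mathbb P(\mathcal B)\ge\Phi(s+2h)$. If $s\ge-h$, then
$$\Pi-\mathbb P(\mathcal S)\le1-\mathbb P(\mathcal B)\le e^{-h^2/2}.$$
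If $s<-h$, then $\Pi\le2\Phi(s)/\Phi(s+h)\le2e^{-h^2/2}$. The lower bound in the statement is immediate from (2.3). □

**Theorem 3.3.** *Let $f$ and $L$ in* (P) *be random continuously differentiable functions with $L(0)=0$, and let the entries of $\nabla f(0)$ and $\nabla L(0)$ be independent standard Gaussians. Then, with $\kappa=1/\pi-1/4$,*
$$\lim_{q\to\infty}\ \sup_{d\ge0}\ \Big|\Pi(q,d)-e^{-\kappa d^2/q}-\Phi\Big(\frac{d-q}{\sqrt{q/2}}\Big)\Big|=0 .$$

*Proof.* Take any sequence $d=d(q)$. After passing to a subsequence, we are in one of four cases.

*Case 1.* $d^2/q\to\tau<\infty$. Proposition 3.1 with $\ell=q$ and (2.3) give $\Pi\to e^{-\kappa\tau}$. The term involving $\Phi$ tends to zero.

*Case 2.* $d^2/q\to\infty$ and $d/q\to0$. Fix $\tau>0$ and take $\ell:=\lfloor\tau q^2/d^2\rfloor$, which is at most $q$ for large $q$. Since $p_q\ge p_\ell$, Proposition 3.1 gives $\limsup\Pi\le e^{-\kappa\tau}$. As $\tau$ is arbitrary, $\Pi\to0$. Both comparison terms also tend to zero.

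*Case 3.* $\gamma q\le d\le3q/2$ for some $\gamma\in(0,1)$. By (2.2), $p_0(2q+1,d)$ is the probability that a binomial variable with parameters $2q$ and $1/2$ is at most $d$. Apply Proposition 3.2 and the central limit theorem.

*Case 4.* $d>3q/2$. Here $\Pi\ge p_0(2q+1,d)\to1$, and the sum of the comparison terms tends to one. □

**Remark 3.1.** The theorem is unchanged if (P) has $s$ additional free variables and $s$ additional equations, again with Gaussian derivatives. Eliminating the free variables by the implicit function theorem applies a single surjective linear map to all the $g_j$. This map is independent of $g_1,\dots,g_{2q}$ and does not annihilate $g_0$. A linear change of coordinates makes the images standard Gaussian again, and it does not affect positive dependence. Thus $d$ is the excess of equations over free variables.

Theorem 3.3 extends the conclusion of [20, Theorem 3.2] to an unbounded number of lost dimensions, at the price of a distributional assumption. We now determine what remains if only sign symmetry is assumed. The proof adapts the deletion and projection recursion behind (F1).

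**Theorem 3.4.** *Suppose that the vectors (2.1) are almost surely in general position, and that their joint law is invariant under each sign change $g_j\mapsto-g_j$, $1\le j\le2q$. Then*
$$\mathbb P(0\text{ is strongly stationary}\mid0\text{ is a local minimizer})\ \ge\ \frac{\sum_{i\le d}\binom{2q}i}{\sum_{i\le d}3^i\binom qi}\ \ge\ \Big(\frac23\Big)^d .$$
*For every $q$ and $d$, the first inequality is attained by a problem with linear $f$ and $L$. For fixed $d$, the middle expression tends to $(2/3)^d$ as $q\to\infty$.*

*Proof.* Fix $g_0,\dots,g_{2q}$ in general position, and consider the $4^q$ choices of signs for $g_1,\dots,g_{2q}$. By (F1), exactly $\sum_{i\le d}\binom{2q}i$ choices make the full index set not positively dependent. Let $N(q,d)$ be the largest possible number of piecewise acyclic choices, over all such families. Then $N(0,d)=N(q,0)=1$.

Let $q,d\ge1$, and let $a,b$ be the vectors of the last pair. Fix a piecewise acyclic choice for $g_0$ and the first $q-1$ pairs, with cone $K$. Put $\chi_a:=1$ if $Ra\cap K=\{0\}$ and $\chi_a:=0$ otherwise, and define $\chi_b$ in the same way. A sign $s$ is allowed for $a$ only if $-sa\notin K$. So the number of piecewise acyclic extensions is at most
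$$(1+\chi_a)(1+\chi_b)\le1+2\chi_a+\chi_b .$$
If $\chi_a=1$, the projection of the smaller family onto $a^\perp$ is piecewise acyclic. This projection is in general position. Hence $\chi_a=1$ for at most $N(q-1,d-1)$ choices, and the same holds for $b$. Therefore
$$N(q,d)\le N(q-1,d)+3N(q-1,d-1),$$
and induction gives $N(q,d)\le\sum_{i\le d}3^i\binom qi$. Averaging over the data and applying Proposition 2.2 proves the first inequality.

The second inequality follows from $\binom{2q}i\ge2^i\binom qi$. The limit follows by comparing the leading terms in $q$. Sharpness is shown in the example below. □

**Example 3.1.** Choose $g_0,a_1,\dots,a_q$ in general position, and begin with $g_i=g_{q+i}=a_i$. Select a set $J$ of $j\le d$ pairs, and give the two members of each selected pair opposite signs. This can be done in $2^j$ ways.

Give the two members of every other pair a common sign. Choose these signs so that the projections of $g_0$ and of the signed $a_i$, $i\notin J$, onto $\{a_i:i\in J\}^\perp$ are not positively dependent. By (F1) there are $\sum_{i\le d-j}\binom{q-j}i$ such choices.

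Every resulting family is piecewise acyclic. Indeed, projecting a nonnegative dependence with admissible support shows that its coefficients outside $J$ vanish. The remaining ones vanish because the $a_i$, $i\in J$, are linearly independent. The number of sign choices obtained is
$$\sum_{j\le d}2^j\binom qj\sum_{i\le d-j}\binom{q-j}i=\sum_{r\le d}3^r\binom qr .$$

Piecewise acyclicity is an open condition. So these choices remain piecewise acyclic after a small perturbation of $g_1,\dots,g_{2q}$ into general position. Give the perturbed vectors independent uniform signs $s_j$, and set $(f,L)(z):=\sum_js_jz_jg_j$. This problem attains the bound of Theorem 3.4.

Finally, we apply Theorem 3.3 to a bilevel program of the linear-quadratic type considered in [20]:
$$
\begin{array}{lll}
\text{(BP)}\qquad&\min&\langle a,x\rangle+\langle b,2y-x\rangle\\
&\text{s.t.}&Ax+B(2y-x)=0,\\
&&y\in\operatorname{argmin}\{\tfrac12|y'|^2-\langle x,y'\rangle:\ y'\ge0\}.
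\end{array}
$$
Here $x,y,a,b\in R^q$ and $A,B\in R^{d\times q}$. The lower level is strongly convex and has linearly independent constraints. Its solution is the positive part of $x$, and its unique multiplier is $u=y-x$.

**Corollary 3.5.** *Let the entries of $a,b,A,B$ be independent standard Gaussians. Given that the origin is a global solution of* (BP)*, the probability that some $\xi\in R^d$ satisfies*
$$|(a+A^\top\xi)_i|\le(b+B^\top\xi)_i,\qquad i=1,\dots,q,\tag{3.4}$$
*equals $\Pi(q,d)$. As $q\to\infty$, it tends to $1$ if $d=o(\sqrt q)$, to $e^{-\kappa t^2}$ if $d/\sqrt q\to t\in(0,\infty)$, and to $0$ if $\min\{d,q-d\}/\sqrt q\to\infty$.*

*Proof.* In the variables $(y,u)$ we have $x=y-u$ and $2y-x=y+u$. The lower-level optimality conditions turn (BP) into (P) with
$$f=\langle b+a,y\rangle+\langle b-a,u\rangle,\qquad L=(B+A)y+(B-A)u .$$
These coefficients are independent centered normal variables of variance $2$, and the common scale has no effect on either event. By homogeneity, the origin is a local solution exactly when it is a global one. Condition (1.1) becomes (3.4), and Theorem 3.3 gives the limits. □

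## References

[1] I. Bárány, *A generalization of Carathéodory's theorem*, Discrete Math., 40 (1982), pp. 141–152.

[2] M. Benko and H. Gfrerer, *New verifiable stationarity concepts for a class of mathematical programs with disjunctive constraints*, arXiv:1611.08206.

[3] T. M. Cover and B. Efron, *Geometrical probability and random points on a hypersphere*, Ann. Math. Statist., 38 (1967), pp. 213–220.

[4] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[5] M. L. Flegel and C. Kanzow, *On the Guignard constraint qualification for mathematical programs with equilibrium constraints*, Optimization, 54 (2005), pp. 517–534.

[6] T. Godland, Z. Kabluchko, and C. Thäle, *Random cones in high dimensions I: Donoho–Tanner and Cover–Efron cones*, arXiv:2012.06189.

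[7] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $R^n$*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, Berlin, 1988, pp. 84–106.

[8] F. Harder, *New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints*, arXiv:2109.01623.

[9] Z. Hu, X. Liu, S. Zeng, and J. Zhang, *Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints*, arXiv:2609.29888.

[10] D. Hug and R. Schneider, *Random conical tessellations*, Discrete Comput. Geom., 56 (2016), pp. 395–426.

[11] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, Providence, RI, 2001.

[12] J. H. May and R. L. Smith, *Random polytopes: Their definition, generation and aggregate properties*, Math. Programming, 24 (1982), pp. 39–54.

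[13] V. D. Milman, *New proof of the theorem of A. Dvoretzky on intersections of convex bodies*, Funct. Anal. Appl., 5 (1971), pp. 288–295.

[14] J.-S. Pang and M. Fukushima, *Complementarity constraint qualifications and simplified B-stationarity conditions for mathematical programs with equilibrium constraints*, Comput. Optim. Appl., 13 (1999), pp. 111–136.

[15] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), pp. 1–22.

[16] R. Schneider and W. Weil, *Stochastic and Integral Geometry*, Springer, Berlin, 2008.

[17] S. Scholtes and M. Stöhr, *How stringent is the linear independence assumption for mathematical programs with complementarity constraints?*, Math. Oper. Res., 26 (2001), pp. 851–863.

[18] K. Wang and L. T. Biegler, *Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints*, arXiv:2603.23389.

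[19] J. G. Wendel, *A problem in geometric probability*, Math. Scand., 11 (1962), pp. 109–111.

[20] J. J. Ye, *Optimality conditions for optimization problems with complementarity constraints*, SIAM J. Optim., 9 (1999), pp. 374–387.
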